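# Secant Penalized BFGS Revisited: A Short Derivation Via Weighted Averages

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short and elementary proof of the theorem of Irwin and Haber that identifies the secant penalized BFGS (SP-BFGS) update as the solution of a penalized least change problem. We show that a single basis both separates the problem into scalar quadratics and diagonalizes the factor that appears in the update. Each entry of the minimizer is then a weighted average of two numbers, and the update follows from matching one entry. The proof uses no multipliers, derivatives, or matrix equations, and it covers every value of the penalty parameter. We also give brief proofs of the SP-BFGS curvature condition and of linear convergence under bounded noise, the latter with weaker hypotheses than the original.

**Keywords** Quasi-Newton Methods · Secant Condition · Penalty Methods · Least Change Updates · Noise Robust Optimization

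## 1 Introduction

Quasi-Newton methods learn the curvature of a function from differences of its gradients. The most widely used of them, the Broyden-Fletcher-Goldfarb-Shanno (BFGS) method, makes the smallest change to an inverse Hessian approximation that reproduces the latest difference exactly [10]. When gradients are noisy, this requirement, called the secant condition, forces the approximation to reproduce the noise as well.

A natural remedy is to charge a price for violating the secant condition. The authors of [8] do so with a quadratic penalty, and their main theorem expresses the minimizer in closed form as the SP-BFGS update. Several other works study closely related problems. In the earlier report [5], updates with multiple weighted secant equations are derived from a Sylvester equation. The authors of [3] reach the SP-BFGS formula from a Bayesian model, and their argument by a Lyapunov equation is the shortest previous proof that we know. A penalty combined with the log-determinant divergence gives a different update in [2], which is adapted to deep learning in [9].

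The derivations in [3, 5, 8] all write down an optimality condition in matrix form and then solve it. However, least squares problems over symmetric matrices can often be treated more directly. The authors of [6] simplify the derivation of classical BFGS by working within the space of symmetric matrices. In [7], the symmetric Procrustes problem is separated into scalar problems by a singular value decomposition (SVD), and the authors of [11] extend that solution to regularized multisecant updates. We also recall a Mathematics Stack Exchange answer that derives classical BFGS using an orthonormal basis containing the rescaled step.

The idea of separating variables belongs to these sources. Our observation is that, for SP-BFGS, the separating basis consists of eigenvectors of the factor in the update formula. This removes the matrix algebra otherwise needed to recover the formula.

### 1.1 Contributions

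Our goal is a proof of Theorem 1 of [8] in which the only functions minimized are quadratics in one variable. The paper proceeds as follows:

1. In Section 2, we recall the BFGS and SP-BFGS least change problems.
2. In Section 3, we obtain the SP-BFGS update from weighted averages, compare the proof with earlier ones, and recover the curvature condition.
3. In Section 4, we establish the convergence theorem of [8] without its extra inner product hypothesis.
4. Section 5 closes with some remarks.

No result of [3, 5, 7, 8, 11] is assumed in the proofs.

## 2 Mathematical Background

In this section, we fix notation and state the problem to be solved.

### 2.1 The BFGS Problem

Consider minimizing $\phi:\mathbb{R}^n\to\mathbb{R}$ with iterates $x_k$ and measured gradients $g_k$. Let $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, and let the symmetric matrix $H_k$ approximate the inverse Hessian. Fix a symmetric positive definite weight matrix $W$ with

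$$Ws_k=y_k. \tag{1}$$

The BFGS update is the symmetric $H$ that minimizes $\|W^{1/2}(H-H_k)W^{1/2}\|_F$ subject to the *secant condition* $Hy_k=s_k$.

### 2.2 The Penalized Problem

Given a penalty parameter $\beta_k\in[0,+\infty]$, the SP-BFGS problem is

$$\min_{H=H^T} J(H),\qquad J(H)=\frac12\big\|W^{1/2}(H-H_k)W^{1/2}\big\|_F^2+\frac{\beta_k}{2}\big\|W^{1/2}(Hy_k-s_k)\big\|_2^2, \tag{2}$$

where $\beta_k=+\infty$ means the BFGS problem. In [8], problem (2) is approached through the system

$$W(H-H_k)W+uy_k^T+\Gamma^T-\Gamma=0,\qquad Hy_k-s_k=\frac{W^{-1}u}{\beta_k},\qquad H=H^T, \tag{3}$$

with auxiliary unknowns $u\in\mathbb{R}^n$ and $\Gamma\in\mathbb{R}^{n\times n}$. When $\beta_k=0$, the middle equation is read as $u=0$. We do not need (3) to solve (2), and include it because the original theorem mentions it.

Our only tool for minimization is the following fact. If $p>0$ and $q\ge0$, then

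$$p(z-a)^2+q(z-b)^2\quad\text{has the unique minimizer}\quad z=\frac{pa+qb}{p+q}. \tag{4}$$

## 3 Derivation Of SP-BFGS By Weighted Averages

In this section, we state the main theorem and discuss what its proof reveals about the update.

### 3.1 Solving The Penalized Problem

Theorem 1 is Theorem 1 of [8], with uniqueness and the extreme values of $\beta_k$ made explicit.

**Theorem 1 (SP-BFGS Update).** *Let $H_k$ be symmetric, let $W\succ0$ satisfy (1), and let $\beta_k\in[0,+\infty]$, with $s_k\neq0$ if $\beta_k=+\infty$. Then (2) has the unique minimizer*

$$H_{k+1}=\big(I-\omega_ks_ky_k^T\big)H_k\big(I-\omega_ky_ks_k^T\big)+\Big[\gamma_k+\omega_k(\gamma_k-\omega_k)\,y_k^TH_ky_k\Big]s_ks_k^T, \tag{5}$$

*where*

$$\gamma_k=\frac{1}{s_k^Ty_k+1/\beta_k},\qquad \omega_k=\frac{1}{s_k^Ty_k+2/\beta_k}, \tag{6}$$

*and $\gamma_k=\omega_k=0$ if $\beta_k=0$. Moreover, $H_{k+1}$ is the only $H$ for which (3) can be satisfied.*

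*Proof.* The argument is given in Appendix A. ∎

The proof explains the shape of (5). With $t=\beta_ks_k^Ty_k$ and $\beta_k$ finite, it shows that for all $v,w$ orthogonal to $s_k$,

$$y_k^TH_{k+1}y_k=\frac{y_k^TH_ky_k+t\,s_k^Ty_k}{1+t},\qquad v^TH_{k+1}y_k=\frac{2\,v^TH_ky_k}{2+t},\qquad v^TH_{k+1}w=v^TH_kw. \tag{7}$$

The first rule is derived in [8] as a consequence of the update. Here the three rules come first and determine it.

Several features are now visible. First, $W$ does not occur in (7), which is why it does not occur in (5). Second, the Frobenius norm counts a mixed entry of a symmetric matrix twice, whereas the residual $Hy_k-s_k$ contains it once. This is the source of the $2$ that distinguishes $\omega_k$ from $\gamma_k$. Third, as $t$ runs from $0$ to $+\infty$, each quantity in (7) moves monotonically from its value under $H_k$ to its value under BFGS.

### 3.2 Comparison With Earlier Derivations

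The proof in [8] differentiates a Lagrangian and eliminates $\Gamma$. It then solves for the scalar $u^TW^{-1}y_k$, solves for $u$, substitutes back, and completes a matrix square.

The proof of Proposition 1 of [3] turns the first order condition into a Lyapunov equation and invokes its unique solvability. It then posits a rank two correction with two unknown coefficients, whose calculation is left to the reader. The outcome is the expanded form of (5).

After rescaling by $W^{1/2}$, problem (2) is also a one column instance of Theorem 2 of [11]. That route requires proving the general SVD formula, specializing it, undoing the rescaling, and factoring the result.

The proof in Appendix A.1 consists of one choice of basis, the fact (4), and the identity $(2+t)^2-4(1+t)=t^2$. Existence, uniqueness, and the factored formula are obtained together, and no calculation is omitted.

### 3.3 The Curvature Condition

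As pointed out in [2], no positive definite $W$ satisfies (1) when $s_k^Ty_k<0$, although (5) still makes sense. We therefore prove Lemma 1 of [8] directly from (5). The argument follows that of [8], except that it does not use $W$ or $u$.

**Lemma 1 (SP-BFGS Curvature Condition).** *Let $H_k\succ0$ and $\beta_k\in[0,+\infty]$, and let $s_k,y_k$ be any vectors for which the denominators in (6) are nonzero. Then the matrix (5) is positive definite if and only if $s_k^Ty_k>-1/\beta_k$.*

*Proof.* The argument is given in Appendix B. ∎

## 4 Convergence With Bounded Noise

In this section, which is independent of Section 3, we turn to Theorem 4 of [8]. Write $\phi_k=\phi(x_k)$ and $g_k=\nabla\phi_k+e_k$, and let $\phi^\star$ be the minimum value of $\phi$.

**Assumption 1 (Bounded Gradient Noise).** *For every $k$, $\|e_k\|_2\le\bar\epsilon_g$.*

**Assumption 2 (Strong Convexity).** *The function $\phi$ is $C^2$, and $mI\preceq\nabla^2\phi(x)\preceq MI$ for every $x$, where $0<m\le M$.*

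The proof of Theorem 2 applies the standard inexact gradient estimate of [4] in the inner product defined by $H_k$. Scaled iterations are already considered in [4], and related results appear in [1, 2], so we claim no novelty for the technique.

**Theorem 2 (Linear Convergence For A Fixed Step Size).** *Let Assumptions 1 and 2 hold, and let $x_{k+1}=x_k-\alpha H_kg_k$, where each $H_k$ is symmetric and $0\prec\psi I\preceq H_k\preceq\Psi I$. If*

$$0<\alpha\le\frac{1}{\Psi M}\qquad\text{and}\qquad R\ge\frac{\Psi\bar\epsilon_g^2}{2m\psi},$$

*then for every $k\ge0$,*

$$\phi_{k+1}-\phi^\star-R\le(1-\alpha\psi m)(\phi_k-\phi^\star-R)\le(1-\alpha\psi m)^{k+1}(\phi_0-\phi^\star-R). \tag{8}$$

*Proof.* The argument is given in Appendix C. ∎

Theorem 4 of [8] takes $\alpha\le\psi/(\Psi^2M)$ and $R=(\Psi\bar\epsilon_g/\psi)^2/(2m)$, both of which are admissible here because $\psi\le\Psi$. Its Q-linear estimate is the first inequality in (8). Its R-linear estimate assumes $\phi_0-\phi^\star>R$ and has exponent $k$ in place of $k+1$, so it also follows from (8).

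The additional hypothesis $\nabla\phi_k^TH_kg_k\ge\psi\nabla\phi_k^Tg_k$ of [8] is not needed. The step size may also be larger, and $R$ smaller, by the factor $\Psi/\psi$.

## 5 Final Remarks

In this paper, we derived SP-BFGS by minimizing scalar quadratics in a basis formed from $y_k$ and vectors orthogonal to $s_k$. In that basis, the update averages one diagonal entry with its secant value, shrinks the rest of the corresponding row and column, and leaves every other entry unchanged. The argument relies on the same weight $W$ appearing in both terms of (2). With two unrelated weights, this basis need not separate the variables.

## Appendix A: Proof of Theorem 1

We drop the subscript $k$ from $s,y,\beta,\gamma,\omega$, and set $\sigma=s^Ty$, $t=\beta\sigma$, and $G=I-\omega ys^T$. For finite $\beta$, definition (6) gives

$$\gamma=\frac{\beta}{1+t},\qquad\omega=\frac{\beta}{2+t},\qquad\omega(\gamma-\omega)=\frac{\beta^2}{(1+t)(2+t)^2}. \tag{9}$$

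### A.1 The Minimizer

Suppose that $s\ne0$ and $\beta<+\infty$, so that $\sigma=s^TWs>0$ and $t\ge0$. Extend $q_1=W^{1/2}s/\sqrt\sigma$ to an orthonormal basis $q_1,\dots,q_n$, and put $v_i=W^{1/2}q_i$. Then

$$y=\sqrt\sigma\,v_1,\qquad s^Tv_i=\sqrt\sigma\,\delta_{i1}. \tag{10}$$

As the $v_i$ form a basis, a symmetric matrix $H$ is determined by its *entries* $h_{ij}=v_i^THv_j$, which are free apart from $h_{ij}=h_{ji}$. Let $a_{ij}=v_i^TH_kv_j$.

In the basis $q_i$, the matrix $W^{1/2}(H-H_k)W^{1/2}$ has coordinates $h_{ij}-a_{ij}$. By (10), the vector $W^{1/2}(Hy-s)$ has coordinates $\sqrt\sigma\,(h_{i1}-\delta_{i1})$. Therefore

$$2J(H)=\Big[(h_{11}-a_{11})^2+t(h_{11}-1)^2\Big]+\sum_{i>1}\Big[2(h_{i1}-a_{i1})^2+t\,h_{i1}^2\Big]+\sum_{i,j>1}(h_{ij}-a_{ij})^2.$$

The variables are separated, so by (4) the unique minimizer is

$$h_{11}=\frac{a_{11}+t}{1+t},\qquad h_{i1}=\frac{2a_{i1}}{2+t},\qquad h_{ij}=a_{ij}\qquad(i,j>1). \tag{11}$$

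By (10), $G$ fixes $v_2,\dots,v_n$ and multiplies $v_1$ by $1-\omega\sigma=2/(2+t)$. Hence $G^TH_kG$ agrees with (11) except possibly in position $(1,1)$, where its entry is $4a_{11}/(2+t)^2$. The only nonzero entry of $ss^T$ is $\sigma$, in that same position. The minimizer is thus $G^TH_kG+d\,ss^T$, where

$$d=\frac1\sigma\left[\frac{a_{11}+t}{1+t}-\frac{4a_{11}}{(2+t)^2}\right]=\frac{\beta}{1+t}+\frac{\beta^2\,\sigma a_{11}}{(1+t)(2+t)^2}=\gamma+\omega(\gamma-\omega)\,y^TH_ky.$$

The second equality uses $(2+t)^2-4(1+t)=t^2$, and the third uses (9) and $\sigma a_{11}=y^TH_ky$. This is (5).

### A.2 The Degenerate Cases

If $s=0$, then $y=0$ and the penalty vanishes, so the unique minimizer and (5) both equal $H_k$.

If $\beta=+\infty$, the secant condition says $h_{i1}=\delta_{i1}$, and minimizing over the remaining entries gives $h_{ij}=a_{ij}$ for $i,j>1$. Now $\gamma=\omega=1/\sigma$ and $Gv_1=0$, so these are the entries of $G^TH_kG+ss^T/\sigma$, which is (5).

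### A.3 The System (3)

The matrix $\Gamma-\Gamma^T$ ranges over all skew-symmetric matrices, and $y^T=s^TW$. Thus the first equation of (3) can be satisfied exactly when $N=H-H_k+W^{-1}us^T$ is skew-symmetric. If $s=0$, this says that the symmetric matrix $H-H_k$ is zero, so assume $s\neq0$.

For finite $\beta$, the second equation says $W^{-1}u=\beta(Hy-s)$, and so

$$v_i^TNv_j=h_{ij}-a_{ij}+t(h_{i1}-\delta_{i1})\delta_{j1}.$$

Skew-symmetry therefore reads $h_{11}-a_{11}+t(h_{11}-1)=0$, $\;2(h_{i1}-a_{i1})+th_{i1}=0$, and $h_{ij}=a_{ij}$ for $i,j>1$. This is (11).

For $\beta=+\infty$, the second equation says $h_{i1}=\delta_{i1}$ and leaves $u$ free. Varying $u$ changes the entries $v_i^TNv_1$ arbitrarily and changes no others. Hence $N$ can be made skew-symmetric exactly when $h_{ij}=a_{ij}$ for $i,j>1$, as in A.2. ∎

## Appendix B: Proof of Lemma 1

Keep the notation $\sigma,t,G$, and write (5) as $G^TH_kG+d\,ss^T$. The case $\beta=0$ is immediate, so let $\beta>0$.

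If $\sigma>-1/\beta$, then $\gamma\ge\omega>0$, and so $d>0$. Both terms of

$$v^TH_{k+1}v=(Gv)^TH_k(Gv)+d\,(s^Tv)^2$$

are then nonnegative. If both vanish, then $s^Tv=0$ and $v=Gv=0$. Hence $H_{k+1}\succ0$.

Otherwise $\sigma<-1/\beta$, as equality is excluded by hypothesis. For finite $\beta$ we have $t<-1$, and $Gy=2y/(2+t)$ together with (9) gives

$$y^TH_{k+1}y=\frac{4\,y^TH_ky}{(2+t)^2}+d\sigma^2=\frac{y^TH_ky+\beta\sigma^2}{1+t}<0.$$

For $\beta=+\infty$ we have $y^TH_{k+1}y=\sigma<0$. In neither case is $H_{k+1}$ positive definite. ∎

## Appendix C: Proof of Theorem 2

Since $H_k^2\preceq\Psi H_k$ and $\alpha\Psi M\le1$, we have $\alpha M\|H_kg_k\|_2^2\le g_k^TH_kg_k$. Minimizing both sides of $\phi(x_k+v)\ge\phi_k+\nabla\phi_k^Tv+\frac m2\|v\|_2^2$ over $v$ gives $\|\nabla\phi_k\|_2^2\ge2m(\phi_k-\phi^\star)$. Taylor's theorem and $e_k=g_k-\nabla\phi_k$ now yield

$$\begin{aligned}
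\phi_{k+1}&\le\phi_k-\alpha\nabla\phi_k^TH_kg_k+\frac\alpha2\,g_k^TH_kg_k\\
&=\phi_k-\frac\alpha2\,\nabla\phi_k^TH_k\nabla\phi_k+\frac\alpha2\,e_k^TH_ke_k\\
&\le\phi_k-\alpha\psi m(\phi_k-\phi^\star)+\frac{\alpha\Psi\bar\epsilon_g^2}{2}\\
&\le\phi_k-\alpha\psi m(\phi_k-\phi^\star-R).
\end{aligned}$$

Subtracting $\phi^\star+R$ gives the first inequality of (8). The second follows by induction, because $\alpha\psi m\le\psi m/(\Psi M)\le1$. ∎
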